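# Cooperative Learning Equilibrium without Policy Monitoring or Ergodicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Two learning algorithms are in learning equilibrium if neither player can raise its long-run reward by switching to another algorithm. Clifton and Riché construct such equilibria with locally optimal welfare, assuming perfect policy monitoring, uniform ergodicity, and access to convergent learners. For two-player games with finitely many states, we remove all three assumptions and determine exactly which payoffs a forgiving learning equilibrium can deliver. Apart from a regularity requirement, a payoff rule is attainable if and only if it is feasible, it is individually rational, and no player gains by disguising one game as another. When actions are observed, one pair of algorithms maximizes any given continuous welfare function over the enforceable payoffs of every weakly communicating game. When actions are hidden, the egalitarian solution is the only symmetric, weakly Pareto-optimal bargaining solution that can be attained. For general state spaces, we keep ergodicity but remove policy monitoring and the assumed learners.

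## 1 Introduction

Suppose two principals send reinforcement learners into an environment that neither of them knows. They can agree beforehand on a welfare function and on algorithms that optimize it. The agreement holds only if neither principal would do better by quietly submitting a different algorithm.

Clifton and Riché [2020, Theorem 3.1] enforce such an agreement with temporary punishments. They assume that each player can verify that the other follows the agreed policy, that the game is uniformly ergodic, and that convergent cooperative and punishment learners are available. They leave imperfect policy monitoring open, and count ergodicity among their most serious limitations.

We replace these sufficient conditions with necessary and sufficient ones. The players need only see states and rewards. They have no shared randomness and cannot send messages. This gives three improvements:

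1. **An exact characterization.** Theorem 3.1 applies to any class of finite-state games, with no assumption on the dynamics or on what is revealed about actions. Punishment lengths can grow as slowly as desired.
2. **Global optimality when actions are observed.** One pair of algorithms attains the highest enforceable welfare in every weakly communicating game (Corollary 3.2). Theorem 3.4 also removes policy monitoring for general state spaces.
3. **A restriction on welfare functions when actions are hidden.** The egalitarian solution remains attainable. The Nash, Kalai–Smorodinsky and utilitarian solutions do not (Corollary 3.3).

Learning equilibrium is due to Brafman and Tennenholtz [2004], whose constructions have polynomial convergence times and rely on observed actions. Tossou et al. [2020] and DiGiovanni and Tewari [2022] study learning of egalitarian outcomes in repeated games, also with observed actions. Shah and Marden [2026] show that completely uncoupled welfare-maximizing learners can always be manipulated in some game.

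Folk theorems are the other closest work. For a known game, Dutta [1995] treats stochastic games with observed actions, and Lehrer [1992] treats repeated games with hidden actions and observed payoffs. Fudenberg and Yamamoto [2010] allow finitely many possible stage games and hidden actions, under identifiability conditions. Hörner and Lovo [2009] characterize belief-free equilibrium payoffs with observed actions through incentive compatibility and individual rationality. Our conditions have a similar form, but cover a continuum of unknown dynamics with no identifiability. In that setting a player can corrupt the data from which the agreement is computed, and may never be detected.

Several ingredients are borrowed. Blocks appear in Wiseman [2012] and in Clifton and Riché. Rare random checks appear in Lehrer's work. Thresholds on cumulative rewards are used by Radner [1981] and Peysakhovich and Lerer [2017]. Our rule for choosing punishments is in the spirit of de Farias and Megiddo [2006]. The link between monotonicity, withheld options and egalitarianism is due to Kalai [1977] and Kalai and Samet [1985].

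## 2 Learning equilibrium in stochastic games with public signals

There are two players, written $i$ and $j$. The state set $S$ and the action sets $A_1,A_2$ are finite, and $A=A_1\times A_2$. Public signals lie in a compact metric space $Y$, equipped with continuous maps $\mathrm{next}:Y\to S$ and $r:Y\to[0,1]^2$. Vectors are compared coordinatewise and measured in the maximum norm.

A **base game** $G$ specifies a distribution $G(\cdot\mid s,a)$ on $Y$ for each state and joint action. At time $t=1,2,\dots$, the players act simultaneously and both see $Y^t\sim G(\cdot\mid S^t,A^t)$. They receive rewards $r(Y^t)$, and the state moves to $\mathrm{next}(Y^t)$. Write $P_G$ and $r_G$ for the transition probabilities and mean rewards. Actions are **observed** if a fixed continuous function of the signal almost surely equals the joint action. They are **hidden** if the signal consists only of the next state and the rewards.

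A **learning algorithm** $\sigma_i$ is a measurable rule for choosing actions from past states and signals, the player's own past actions, and its private random draws. It does not depend on $G$. A **history** $H$ is a complete finite record of play, ending in a current state. A deviation $\tau_j$ may depend on $G$ and on the complete history. Let $V^T(G,\sigma\mid H)$ be the expected average reward over the $T$ steps after $H$.

**Definition 2.1** (Forgiving learning equilibrium). Let $\mathcal G$ be a set of base games and $F:\mathcal G\to[0,1]^2$ a payoff rule. A profile $\sigma$ is a forgiving learning equilibrium *attaining* $F$ if, for every $G\in\mathcal G$, every history $H$ from any initial state, and each $j$,

$$\lim_{T\to\infty}V^T(G,\sigma\mid H)=F(G),\tag{1}$$

$$\limsup_{T\to\infty}\ \sup_{\tau_j}V_j^T(G,\tau_j,\sigma_i\mid H)\le F_j(G).\tag{2}$$

This implies learning equilibrium in the sense of Clifton and Riché. It also requires that cooperation resume after any past behavior.

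A nonempty set $C\subseteq S$ is **closed** in $G$ if no joint action can lead out of it. The restriction $G|_C$ is then a game on $C$. It is a **core** of $G$ if $C$ is a minimal closed set. Every game has a core, and within a core every state can be reached from every other. Let $\mathcal M$ be the disjoint union, over nonempty $C\subseteq S$, of the sets of games on $C$. Under weak convergence, $\mathcal M$ is a compact metric space.

The **feasible set** $K(M)$ of a game $M$ on $C$ consists of the vectors $\sum_{s,a}\mu(s,a)r_M(s,a)$, where $\mu$ is a distribution on $C\times A$ satisfying

$$\sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)P_M(s'\mid s,a)\qquad(s'\in C).\tag{3}$$

Under any behavior, the expected state–action frequencies over $T$ steps satisfy (3) up to $1/T$. So every limit point of expected average rewards lies in $K(M)$.

Let $v_j^L(M,s)$ be the minimax value of player $j$'s average reward over $L$ steps from $s$, and put $u_j^L(M)=\max_s v_j^L(M,s)$. By backward induction, $u_j^L$ is continuous, and both sides have Markov policies that are optimal from all states. Concatenating punishments shows that $Lu_j^L$ is subadditive. We can therefore define the **punishment point** by

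$$V_j^p(M)=\lim_L u_j^L(M)=\inf_L u_j^L(M).$$

**Definition 2.2** (Disguise). Let $\phi(\cdot\mid s,a_j)$ be a distribution on $A_j$ for each $s$ and $a_j$. Put

$$G^\phi(\cdot\mid s,a_i,a_j)=\sum_{b\in A_j}\phi(b\mid s,a_j)\,G(\cdot\mid s,a_i,b).$$

The set $D_j(G)$ of player $j$'s disguises consists of all games $G^\phi|_C$ with $C$ closed in $G^\phi$.

A disguise is how $G$ looks when $j$ secretly substitutes some actions for others. Every core of $G$ belongs to $D_j(G)$. Any play of a disguise can be imitated in $G$, so

$$K(M)\subseteq K(G)\quad\text{and}\quad u_j^L(M)\le u_j^L(G)\qquad\text{for }M\in D_j(G).\tag{4}$$

For the inclusion, pass a solution of (3) through $\phi$.

## 3 Enforcement of welfare-optimal learning without monitoring

### 3.1 Construction and characterization of learning equilibria

We divide time into blocks of slowly growing length. In each block, player $i$ does the following.

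1. **Explore.** Follow a public schedule of joint actions, but occasionally substitute a private random action. Build a public estimate of the game from the schedule, and a private estimate from the substitutions.
2. **Cooperate.** Follow a joint plan computed from the public estimate. Use the private estimate to set a cap on player $j$'s reward.
3. **Punish.** If $j$'s cumulative reward exceeds the cap by a margin, spend the rest of the block learning to hold it down.

All data are discarded when the block ends. Player $i$ need not decide whether exploration was honest. Since $j$ cannot anticipate the substitutions, the private estimate is close to a disguise whatever $j$ does. It is then enough that no disguise raises the cap.

Starting the punishment within the block matters. As we read Algorithm 3 of Clifton and Riché, a cooperative block runs to its end and is followed by at most one punishment block. With polynomially growing blocks, a permanent defector in a Prisoner's Dilemma can then average the temptation and punishment payoffs, which may beat cooperation.

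**Theorem 3.1** (Attainable payoff rules). *Let $\mathcal G$ be any set of base games and $F:\mathcal G\to[0,1]^2$. Consider the following conditions, for all $G,G'\in\mathcal G$ and $j=1,2$.*

- ***1 (Feasibility).** $F(G)\in K(M)$ for every core $M$ of $G$.*
- ***2 (Individual rationality).** $F(G)\ge V^p(G)$.*
- ***3 (Monotonicity).** If some core of $G'$ belongs to $D_j(G)$, then $F_j(G')\le F_j(G)$.*
- ***3′ (Approximable monotonicity).** There are continuous maps $f^m:\mathcal M\to[0,1]^2$, not depending on $G$, such that $f^m(M)\to F(G)$ for every core $M$ of $G$, and*
$$\limsup_m\ \sup_{M\in D_j(G)}f_j^m(M)\le F_j(G).$$

*Conditions 1, 2 and 3 are necessary for $F$ to be attainable, and Conditions 1, 2 and 3′ are sufficient. Moreover:*

*(a) If the graph of $F$ is a countable union of compact sets, then $F$ is attainable if and only if 1, 2 and 3 hold.*

*(b) If $Y$ is finite, then an arbitrary $F$ is attainable if and only if 1, 2 and 3′ hold.*

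*(c) Let $g\ge1$ be nondecreasing and unbounded. In each sufficiency statement, the algorithms can be chosen to discard whatever they observe at time $t$ by time $t+g(t)$. Their realized average rewards converge to $F(G)$ almost surely.*

*Proof.* In Appendix A.

The hypothesis of (a) is mild. It covers every rule on a countable class and every semialgebraic function of $(P_G,r_G)$, including discontinuous ones.

### 3.2 Consequences and examples

Call $G$ **weakly communicating** if it has a single core, which every deterministic stationary joint policy enters almost surely from every state. Then all behavior enters the core in bounded expected time, so $K(G)$ and $V^p(G)$ equal those of the core. Define the **enforceable set**

$$E(G)=\{x\in K(G):x\ge V^p(G)\}.$$

Uniform ergodicity over stationary policies implies weak communication. The converse fails already for the iterated Prisoner's Dilemma with the last joint action as its state, where mutual tit-for-tat has several recurrent classes.

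#### Observed actions

Let $w(x,z)$ be continuous on $[0,1]^2\times[0,1]^k$. The parameter $z(G)$ may be any semialgebraic function of the transitions and mean rewards of the core, such as its punishment point and ideal point. This covers the Nash, egalitarian and utilitarian welfare functions, and Kalai–Smorodinsky written as a minimum of rescaled gains.

**Corollary 3.2.** *There is a single forgiving learning equilibrium on the class of all weakly communicating games with observed actions and $E(G)\neq\emptyset$ whose payoff maximizes $w(\cdot,z(G))$ over $E(G)$ in each game. No forgiving learning equilibrium has higher welfare in any of these games.*

*Proof.* In Appendix B.

For finite games with tabular policies, the punishment assumption of Clifton and Riché puts their locally optimal payoff in $E(G)$. The welfare in Corollary 3.2 is therefore at least as high as theirs.

#### Hidden actions

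Given a disagreement point $d$, the **egalitarian point** of $K$ is the weakly Pareto-optimal $x\in K$ with $x_1-d_1=x_2-d_2$. There is at most one such point.

A **bargaining set** is a convex polygon in $\{x\ge0:x_1+x_2<1\}$ that contains a strictly positive point and is closed under decreasing coordinates toward zero. A **symmetric solution** $\psi$ selects a weakly Pareto-optimal point of each bargaining set, with equal coordinates on symmetric sets.

**Corollary 3.3.** *(a) Fix $d$. Under any signal structure, the egalitarian rule is attainable on the class of weakly communicating games whose egalitarian point exists and lies in $E(G)$. The same holds for $d=V^p(G)$, if the class is restricted to games in which each $\lim_L v_j^L(G,s)$ is independent of $s$.*

*(b) Let $\psi$ be a symmetric solution. Suppose that, for all finite action sets, $G\mapsto\psi(K(G))$ is attainable on the one-state games with hidden actions for which $K(G)$ is a bargaining set and $V^p(G)=0$. Then $\psi$ is the egalitarian solution with $d=0$. This remains true for the weaker equilibrium notion of Clifton and Riché.*

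*Proof.* In Appendix B.

Two games are enough to defeat the other standard solutions. Measure mean rewards in units of $1/20$. In $G$, player 1 proposes one of

$$(0,0),\ (10,0),\ (8,3),\ (0,3),\ (6,6),\ (0,10),$$

and player 2 simultaneously accepts or rejects. Rejection pays $(0,0)$. In $G'$, the last two proposals act like $(0,0)$. With hidden actions, $G'\in D_1(G)$.

| Solution | Payoff in $G$ | Payoff in $G'$ | Does player 1 gain by disguise? |
|---|---|---|---|
| Nash | $(6,6)$ | $(8,3)$ | Yes |
| Kalai–Smorodinsky | $(6,6)$ | $(25/3,\,5/2)$ | Yes |
| Utilitarian | $(6,6)$ | $(8,3)$ | Yes |
| Egalitarian | $(6,6)$ | $(3,3)$ | No |

*Table 1: Every listed payoff is strictly individually rational, but the first three rules violate Condition 3.*

Some restriction on the class in (a) is unavoidable. Take a Battle of the Sexes with coordination payoffs $(1,\frac12)$ and $(\frac12,1)$, and zero otherwise. By always taking its favorite action, either player produces a disguise whose only weakly Pareto-optimal payoff gives that player 1. Condition 3 then demands the infeasible payoff $(1,1)$. So with hidden actions, no attainable rule is weakly Pareto-optimal on all $2\times2$ games.

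#### General state spaces

Now let $S$ be any measurable space. States, actions and rewards in $[0,1]$ are observed, but policies and random seeds are not. Write $V(\theta)$ for the long-run value of a stationary policy profile $\theta$.

**Theorem 3.4.** *Fix a list $\theta^1,\theta^2,\dots$ of possibly randomized stationary profiles, a joint action $a^0$, and a continuous welfare function $w$. There is one pair of algorithms that is a forgiving learning equilibrium with payoff $x$ in every game satisfying the following assumptions.*

1. *The chains induced by the $\theta^k$ and by constant play of $a^0$ are within $\kappa\gamma^t$ of stationarity in total variation after $t$ steps, from every state. The constants $\kappa$ and $\gamma<1$ are common to these chains and may be unknown.*
2. *The vector $x$ is the unique maximizer of $w$ on the closure of $\{V(\theta^k):k\ge1\}$.*
3. *For each $j$ and $\varepsilon>0$, some $\theta_i^k$ holds $j$'s expected $L$-step average to at most $x_j+\varepsilon$ for all large $L$, uniformly over initial states and replies.*

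*Proof.* In Appendix C.

If the values of the list are dense in those of a policy class, then $x$ is globally optimal over that class.

## 4 Discussion

When actions are visible, the principals lose nothing in the long run by being unable to inspect each other's policies. When actions are hidden, the welfare function is no longer theirs to choose freely. It must not reward a player for appearing less capable, and among symmetric solutions this leaves only the egalitarian one.

Our guarantees are asymptotic. We prove no convergence rates, and the algorithms are not computationally efficient. The characterization needs finitely many states and public rewards. It also uses the fact that there are two players, since an honest player then knows whom to punish. We do not know the corresponding characterization for more players or for private rewards.

## References

T. Bewley and E. Kohlberg. The asymptotic theory of stochastic games. *Mathematics of Operations Research*, 1976.

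R. Brafman and M. Tennenholtz. Efficient learning equilibrium. *Artificial Intelligence*, 2004.

J. Clifton and M. Riché. Towards cooperative learning equilibrium in reinforcement learning. Working paper, 2020.

D. de Farias and N. Megiddo. Combining expert advice in reactive environments. *Journal of the ACM*, 2006.

A. DiGiovanni and A. Tewari. Balancing adaptability and non-exploitability in repeated games. *UAI*, 2022.

P. Dutta. A folk theorem for stochastic games. *Journal of Economic Theory*, 1995.

D. Fudenberg and Y. Yamamoto. Repeated games where the payoffs and monitoring structure are unknown. *Econometrica*, 2010.

J. Hörner and S. Lovo. Belief-free equilibria in games with incomplete information. *Econometrica*, 2009.

E. Kalai. Proportional solutions to bargaining situations: Interpersonal utility comparisons. *Econometrica*, 1977.

E. Kalai and D. Samet. Monotonic solutions to general cooperative games. *Econometrica*, 1985.

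M. Kearns, Y. Mansour and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.

E. Lehrer. Two-player repeated games with nonobservable actions and observable payoffs. *Mathematics of Operations Research*, 1992.

A. Peysakhovich and A. Lerer. Consequentialist conditional cooperation in social dilemmas with imperfect information. arXiv:1710.06975, 2017.

R. Radner. Monitoring cooperative agreements in a repeated principal-agent relationship. *Econometrica*, 1981.

V. Shah and J. Marden. On the fragility of efficiency: Uncoupled learning with a deviant. arXiv:2610.06548, 2026.

A. Tossou, C. Dimitrakakis, J. Rzepecki and K. Hofmann. A novel individually rational objective in multi-agent multi-armed bandits: Algorithms and regret bounds. *AAMAS*, 2020.

T. Wiseman. A partial folk theorem for games with private learning. *Theoretical Economics*, 2012.

## Appendix A: Proof of Theorem 3.1

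Replace the metric on $Y$ by its maximum with $\mathbb 1[\mathrm{next}(y)\ne\mathrm{next}(y')]$ and $\|r(y)-r(y')\|$. This does not change the topology. A *test function* is a 1-Lipschitz map $h:Y\to[0,1]$. Rewards and indicators of sets of next states are test functions. Write $M(h\mid s,a)$ for the mean of $h$, and put

$$\mathrm{dist}_C(M,M')=\max_{s\in C,\,a\in A}\ \sup_h|M(h\mid s,a)-M'(h\mid s,a)|.$$

This metrizes weak convergence of games on $C$ and is at most the total variation distance. By Arzelà–Ascoli, the test functions have finite nets in the supremum norm.

### A.1 Necessity

Let $\sigma$ attain $F$. Starting $G$ in a core and applying (1) gives Condition 1. From any state $s$, player $j$ can secure $v_j^T(G,s)$ against $\sigma_i$, so (2) gives Condition 2.

Fix a state $s_C$ in each nonempty $C$. For a game $M$ on $C$, let $f^T(M)$ be the expected $T$-step average reward of $\sigma$ in $M$ from $s_C$. If $M$ is a core of $G\in\mathcal G$, then $f^T(M)\to F(G)$ by (1).

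Now let $M=G^\phi|_C\in D_j(G)$. In $G$, player $j$ can run $\sigma_j$, pass each chosen action through $\phi$, and tell $\sigma_j$ that the chosen action was played. The signals then have the same law as under $\sigma$ in $M$. There are finitely many $s_C$, so (2) gives

$$\limsup_T\ \sup_{M\in D_j(G)}f_j^T(M)\le F_j(G).$$

These two properties imply Condition 3. If $Y$ is finite, then $f^T$ is a polynomial in the entries of $M$, so Condition 3′ holds as well.

### A.2 The algorithm

Assume Conditions 1, 2 and 3′. Replace $f_j^m$ by $\max\{f_j^m,u_j^m\}$. By (4) and Condition 2, this preserves 3′. We claim that for each core $M$ of a game $G\in\mathcal G$ there are points

$$x^m\in K(M)\quad\text{with}\quad x^m\le f^m(M),\qquad x^m\to F(G).\tag{5}$$

To see this, let both players repeat their optimal $L$-step punishments in $M$. This yields a point of $K(M)$ that is at most $u^L(M)$. Taking a limit point as $L\to\infty$ gives $x^p\in K(M)$ with $x^p\le V^p(M)\le f^m(M)$ for all $m$. In particular, $x^p\le F(G)$.

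Let $\lambda_m$ be the least $\lambda\in[0,1]$ with $(1-\lambda)F(G)+\lambda x^p\le f^m(M)$. For fixed $\lambda>0$, this inequality always holds in a coordinate with $x_j^p=F_j(G)$. It eventually holds in a coordinate with $x_j^p<F_j(G)$. Hence $\lambda_m\to0$, and Condition 1 gives (5).

For a block of index $m$, choose the following parameters. None depends on the true game.

- Put $\zeta=m^{-1/2}$.
- Take $\delta\in(0,m^{-2}]$ with $m|A|\delta<1$. Make it so small that $f^m$ varies by at most $1/m$ between games on the same state set at distance at most $2m|A|\delta$.
- Put $\eta=\delta/8$, and take $N$ from Lemma A.1 with $N^{2/3}\ge2|A|$.
- Let $\Pi_i$ be the set of $m$-step Markov policies of $i$ whose probabilities are multiples of $1/(m^2|A_i|)$. Put $q=\max_i|\Pi_i|$.
- Take $n_0\ge1$ with $\sum_{l\ge n_0}e^{-l/(2m^2)}\le1/m$, and put $n=\max\{2N,m^2,mqn_0\}$.

The block consists of $2N$ exploration steps followed by $n$ *rounds* of $m$ steps each. Exploration takes at most a fraction $1/m$ of it. A player's *score* in a round is its average reward in that round. A *plan* assigns a joint action to each sequence of at most $m$ states. Its *value* from a state is its expected pair of scores. All ties are broken in a fixed order.

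**Algorithm 1: Block of index $m$, for player $i$.**

1. *Explore.* At successive visits to each state, the prescribed joint action cycles through $A$. At each step, with probability $\eta$, *tremble* by playing a fresh uniform draw from $A_i$. Otherwise play the prescription. Record the last $N$ steps.
2. *Check the sample.* Let $C$ be the set of current and next states in the record. Exploration *succeeds* if every state of $C$ is the current state in at least $N^{2/3}$ recorded steps. If it fails, go to step 6.
3. *Estimate.* For $s\in C$, let $\hat G(\cdot\mid s,a)$ be the empirical signal distribution over recorded steps with state $s$ and prescription $a$. Let $\hat G_i(\cdot\mid s,a)$ be the empirical distribution over recorded steps with state $s$ in which $j$ was prescribed $a_j$ and $i$ trembled to $a_i$. If there are none, use $\hat G(\cdot\mid s,a)$. Both estimates are games on $C$. Set the cap $c_j=f_j^m(\hat G_i)$.
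4. *Plan.* For each $s\in C$, call a plan *admissible* if its value from $s$ in $\hat G$ is at most $f^m(\hat G)+\zeta$ in both coordinates. Select an admissible plan with the largest estimated sum of scores. If there is none, or if $s\notin C$, select a fixed default plan.
5. *Cooperate.* In each round, follow the plan selected for its first state. If $j$'s total score after some number $k$ of rounds exceeds $kc_j+3\zeta n$, go to step 6.
6. *Punish until the block ends.* Use each policy in $\Pi_i$ for $n_0$ rounds. In each later round, use the policy under which $j$'s average score has been lowest.

### A.3 Three lemmas

**Lemma A.1** (Exploration). *For large enough $N$, the following holds from every state of every game $G$ whose nonzero transition probabilities are at least $1/m$.*

*(i) Suppose $i$ follows the algorithm and $j$ behaves arbitrarily. With probability at least $1-1/m$, either exploration fails or $\hat G_i$ is within $2m|A|\delta$ of a member of $D_j(G)$ on $C$.*

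*(ii) Suppose both follow it. With probability at least $1-1/m$, exploration succeeds, $G|_C$ is a core, and $\hat G,\hat G_1,\hat G_2$ are all within $\delta$ of it.*

*Proof.* Implied constants below do not depend on $N$, $G$ or $j$'s behavior.

(i) Fix $s$, $a=(a_i,a_j)$ and a test function $h$. Let $I^t$ indicate a recorded step with state $s$ in which $j$ is prescribed $a_j$. Let $J^t$ indicate that $i$ trembles to $a_i$, and put $p=\eta/|A_i|$. The tremble is independent of the history and of $j$'s current action. Therefore

$$X_h=\sum_t I^t\big\{J^th(Y^t)-p\,G(h\mid s,a_i,A_j^t)\big\}$$

is a sum of $N$ martingale differences bounded by 1. Take a finite $\delta/4$-net of test functions containing the constant 1. By Chebyshev's inequality, with probability $1-O(N^{-1/5})$ we have $|X_h|\le N^{3/5}$ for all $s,a$ and all $h$ in the net.

Suppose also that exploration succeeds, and let $s\in C$. Then $N'=\sum_tI^t\ge N^{2/3}/(2|A|)$. Let $\phi(b\mid s,a_j)$ be the fraction of these $N'$ steps in which $j$ actually played $b$. This fraction does not depend on $a_i$. For $h$ in the net,

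$$\hat G_i(h\mid s,a)=\frac{pN'G^\phi(h\mid s,a)+X_h}{pN'+X_1}=G^\phi(h\mid s,a)+O(N^{-1/15}).\tag{6}$$

So $\mathrm{dist}_C(\hat G_i,G^\phi)\le\delta$ for large $N$.

It remains to make $C$ closed. For $s\in C$, let $U_s$ be the set of actions of $j$ that can lead out of $C$ against some action of $i$. Since $\hat G_i$ never leaves $C$,

$$\frac{\phi(U_s\mid s,a_j)}m\le\sum_{a_i}P_{G^\phi}(S\setminus C\mid s,a_i,a_j)\le|A_i|\delta.$$

Condition each $\phi(\cdot\mid s,a_j)$ on the complement of $U_s$. This moves it by at most $m|A|\delta<1$ in total variation and makes $C$ closed. The resulting disguise is within $2m|A|\delta$ of $\hat G_i$.

(ii) Every joint action has conditional probability at least $\eta^2/|A|$ at every step. So any given state reachable from the current one is visited in a window of $|S|$ steps with probability at least $p_0=(\eta^2/(m|A|))^{|S|}$.

Play therefore enters a core before recording begins, except with probability $(1-p_0)^{\lfloor N/|S|\rfloor}$. The recorded number of visits to each state of that core then stochastically dominates a $\mathrm{Binomial}(\lfloor N/|S|\rfloor,p_0)$ variable. Thus, with probability tending to 1 uniformly in $G$, exploration succeeds and $G|_C$ is a core.

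Repeat the calculation leading to (6), now conditioning on the history alone. When $I^t=1$, the conditional mean of $J^th(Y^t)$ is $p$ times a fixed number within $\eta$ of $G(h\mid s,a)$. For $\hat G$, let $I^t$ indicate a recorded step with state $s$ and prescription $a$, and take $J^t=p=1$. The conditional mean is then within $2\eta$ of $G(h\mid s,a)$. In each case the total error is at most $\delta/2+2\eta+O(N^{-1/15})$, which is at most $\delta$ for large $N$. ∎

**Lemma A.2** (Planning). *For each core $M$ there is a constant $B$ such that, for every $x\in K(M)$, every state of $M$ and every $m$, some plan has value within $B/m$ of $x$ from that state.*

*Proof.* Let $\mu$ be a vertex of the polytope (3). At each state charged by $\mu$, pick one joint action charged by $\mu$. By (3), these choices never lead out of the charged states. The resulting chain has a recurrent class. Its stationary state–action law $\nu$ satisfies (3) and has support inside that of $\mu$. Then $\mu+\varepsilon(\mu-\nu)$ lies in the polytope for small $\varepsilon>0$, so $\mu=\nu$.

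At the other states, choose actions along shortest paths to this class. Such paths exist because $M$ is a core. We obtain a deterministic stationary policy with a single recurrent class. By the Poisson equation for finite chains, its expected total reward over $L$ steps is within a constant of $L$ times the payoff of $\mu$, from every state.

Write $x$ as a convex combination of the finitely many vertex payoffs, with weights $\alpha_l$. Run the $l$th policy for $\lfloor\alpha_lm\rfloor$ steps, and fill the remaining steps arbitrarily. The error in total reward is bounded independently of $x$ and $m$. ∎

**Lemma A.3** (Punishment). *Suppose some policy in $\Pi_i$ holds $j$'s conditional expected score to at most $u\ge0$, after every history and against every reply. Then, over any $n'$ rounds from the start of step 6, $j$'s expected total score is at most $n'(u+2/m)+qn_0$.*

*Proof.* Apply Azuma's inequality along the successive uses of that policy. By the choice of $n_0$, except with probability $1/m$, its average is at most $u+1/m$ after every number $l\ge n_0$ of uses.

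On this event, any policy used $l>n_0$ times had average at most $u+1/m$ just before its last use. Hence every policy used $l$ times contributes at most $l(u+1/m)+n_0$. Sum over the policies. The exceptional event adds at most $n'/m$ in expectation. ∎

### A.4 Sufficiency

Fix $G\in\mathcal G$. Lemma A.1 applies to $G$ for all large $m$. The following estimates are uniform in the block's first state and in any deviation.

**Both players follow the algorithm.** Condition on an exploration outcome as in Lemma A.1(ii), with core $M$. Transition probabilities in $\hat G$ and $M$ differ by at most $\delta$ in total variation, and mean rewards by at most $\delta$. So the values of any plan in the two games differ by at most $m\delta\le1/m$. Also, $f^m(\hat G)$ and $f^m(\hat G_i)$ are within $1/m$ of $f^m(M)$.

Apply Lemma A.2 to the point $x^m$ from (5). The resulting plan is admissible once $(B+2)/m\le\zeta$. The true value $\xi$ of each selected plan then satisfies

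$$\xi_j\le f_j^m(M)+\zeta+\frac2m,\qquad \xi_1+\xi_2\ge x_1^m+x_2^m-\frac{2(B+2)}m.$$

Both $f^m(M)$ and $x^m$ tend to $F(G)$, and $G$ has finitely many cores. Hence $\xi=F(G)+o(1)$. Moreover, $\xi_j\le c_j+2\zeta$ for $m\ge9$.

Consider the process with the trigger in step 5 switched off. For $j$'s total to cross the threshold, the martingale of its centered scores must exceed $\zeta n$. By Kolmogorov's maximal inequality, this has probability at most $1/(\zeta^2n)\le1/m$. So the actual process agrees with this one except with probability $2/m$. The block's expected average reward is therefore $F(G)+o(1)$.

**Only player $i$ follows the algorithm.** By Lemma A.1(i), except with probability $1/m$, either exploration fails or

$$c_j\le\sup_{M\in D_j(G)}f_j^m(M)+1/m.$$

Let $k\in\{0,\dots,n\}$ be the number of rounds played before punishment. If $k>0$, player $j$'s total score in them is at most $kc_j+3\zeta n+1$.

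Round $i$'s optimal $m$-step punishment in $G$ to a member of $\Pi_i$. This changes each action distribution by at most $m^{-2}$ in total variation. So Lemma A.3 applies to the remaining $n-k$ rounds, conditionally on the past, with $u=u_j^m(G)+1/m$. Adding the exploration steps and the exceptional event, $j$'s expected average reward in the block is at most

$$\max\Big\{\sup_{M\in D_j(G)}f_j^m(M),\ u_j^m(G)\Big\}+3\zeta+\frac7m.$$

By Conditions 2 and 3′, this is at most $F_j(G)+o(1)$.

**Joining the blocks.** Let $\ell_m$ be the length of a block of index $m$. When a block is due to start at time $t$, use the largest $m\le t$ with $\ell_m\le\min\{g(t),\sqrt t\}$. If there is none, play a fixed action for one step. The indices tend to infinity, and observations made at time $t$ are discarded by time $t+g(t)$.

Each block uses only its own data, so the two estimates above hold conditionally on everything before it. Among the $T$ steps after a fixed history, only $O(\sqrt T)$ belong to incomplete blocks. Averaging over the complete blocks gives (1) and (2).

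Finally, let block $b$ start at time $t_b$ and have length $L_b\le\sqrt{t_b}$. Then

$$\sum_b L_b^2/t_b^2\le\sum_bL_bt_b^{-3/2}\le2^{3/2}\sum_tt^{-3/2}<\infty.$$

The martingale strong law, applied to the centered block totals, gives almost sure convergence.

### A.5 From Condition 3 to Condition 3′

**Lemma A.4.** *Let $\mathcal G$ be an increasing union of nonempty compact sets $\mathcal G_m$. Suppose that $F^m:\mathcal G_m\to[0,1]^2$ is continuous, satisfies Condition 3 on $\mathcal G_m$, and converges pointwise to $F$. Then $F$ satisfies Condition 3′.*

*Proof.* For a game $M$ on $C$, put $\rho_j(M,G)=\min_\phi\mathrm{dist}_C(M,G^\phi)$. This is continuous and vanishes exactly when $M\in D_j(G)$. For $\Lambda>0$, define

$$f_j^m(M)=\min\Big\{1,\ \min_{G\in\mathcal G_m}\big[F_j^m(G)+\Lambda\rho_j(M,G)\big]\Big\}.$$

This function is continuous. For each $G\in\mathcal G_m$, it is at most $F_j^m(G)$ on $D_j(G)$. It therefore suffices to find $\Lambda=\Lambda_m$ such that $f_j^m(M)\ge F_j^m(G')-1/m$ for all cores $M$ of games $G'\in\mathcal G_m$.

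Suppose there is none. Then for each integer $k$ there are $G_k,G_k'\in\mathcal G_m$ and a core $M_k$ of $G_k'$ with

$$F_j^m(G_k)+k\rho_j(M_k,G_k)<F_j^m(G_k')-1/m.$$

Pass to a subsequence on which $G_k\to G$, $G_k'\to G'$, and all $M_k$ have the same state set $C$. Then $C$ is closed in $G'$, we have $G'|_C\in D_j(G)$, and $F_j^m(G)\le F_j^m(G')-1/m$. A minimal closed subset of $C$ gives a core of $G'$ in $D_j(G)$. This contradicts Condition 3. ∎

For part (a), write the graph of $F$ as an increasing union of compact sets, and let $\mathcal G_m$ be their projections. The restriction of $F$ to $\mathcal G_m$ has a compact graph, so it is continuous. Lemma A.4 applies with these restrictions as the $F^m$. This completes the proof of Theorem 3.1. ∎

## Appendix B: Proofs of Corollaries 3.2 and 3.3

In a finite zero-sum stochastic game, the $L$-step average values and the normalized discounted values converge to the same limit at each state [Bewley and Kohlberg, 1976]. The discounted values are semialgebraic in the game and the discount factor, by Shapley's equation. The Tarski–Seidenberg theorem now shows that these limits, $V^p(G)$, and membership in $K(G)$ and $E(G)$ are semialgebraic in $(P_G,r_G)$. So is weak communication, which depends only on the support of $P_G$.

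Semialgebraic sets are countable unions of closed sets. The map $G\mapsto(P_G,r_G)$ is continuous on a compact space. So any set of games and bounded real vectors defined by such conditions is $\sigma$-compact, that is, a countable union of compact sets. Having observed actions is a closed condition, so imposing it preserves this property.

**Proof of Corollary 3.2.** The upper bound on welfare follows from Conditions 1 and 2. For existence we must choose among maximizers in a way that satisfies 3′.

The polygon $E(G)$ has at most $k_0$ vertices, where $k_0$ depends only on $|S|$ and $|A|$. The set of tuples $(G,z(G),x^1,\dots,x^{k_0})$ with $G$ in the class and $\mathrm{conv}\{x^l\}=E(G)$ is $\sigma$-compact. Hence so is the graph of $G\mapsto(E(G),z(G))$, with the Hausdorff metric on sets. The class is therefore an increasing union of compact sets on each of which this map is continuous.

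Let $\Gamma:[0,1]\to[0,1]^2$ be a continuous surjection. For nonempty compact $E\subseteq[0,1]^2$, put

$$\beta(E,z)=\min\{t:\Gamma(t)\text{ maximizes }w(\cdot,z)\text{ over }E\}.$$

The set of maximizers has a closed graph, so $\beta$ is lower semicontinuous. It is thus a pointwise limit of continuous functions $\beta^m$ with values in $[0,1]$. Define

$$F(G)=\Gamma\big(\beta(E(G),z(G))\big),$$

and define $F^m$ in the same way from $\beta^m$. Then $F$ satisfies Conditions 1 and 2.

Suppose the core $G'|_C$ of $G'$ equals $G^\phi|_C$. The signal reports $j$'s nominal action in $G'$ and its substituted action in $G^\phi$. So $\phi$ is the identity on $C$, and the two games have the same core. Hence $F^m(G')=F^m(G)$. Lemma A.4 gives Condition 3′, and Theorem 3.1 applies. ∎

**Proof of Corollary 3.3.** (a) The rule has a $\sigma$-compact graph and satisfies Conditions 1 and 2. Suppose the core $M$ of $G'$ lies in $D_j(G)$, and let $d'$ and $d$ be the respective disagreement points.

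We have $d_j'-d_i'\le d_j-d_i$. This is trivial for fixed $d$. For $d=V^p$, inequality (4) gives $d_j'\le d_j$. Also, $i$'s maximin policy in $G$ keeps its guarantee in $M$, so $v_i^L(M,s)\ge v_i^L(G,s)$. State independence then gives $d_i'\ge d_i$.

If $F_j(G')>F_j(G)$, it follows that $F_i(G')>F_i(G)$ as well. But $F(G')\in K(M)\subseteq K(G)$, contradicting weak Pareto optimality of $F(G)$. So Condition 3 holds, and Theorem 3.1(a) applies.

(b) Take bargaining sets $K'\subseteq K$ and either player $j$. In $G$, player $j$ proposes a vertex of $K$ or of $K'$, and $i$ simultaneously accepts or rejects. The mean reward $x$ is the proposal on acceptance and 0 on rejection. The realized reward is $(1,0)$, $(0,1)$ or $(0,0)$, with probabilities $x_1$, $x_2$ and $1-x_1-x_2$. Obtain $G'$ by making every proposal outside $K'$ act like the proposal 0.

Then $K(G)=K$, $K(G')=K'$, both punishment points are 0, and $G'\in D_j(G)$. The single deviation in Section A.1 reproduces in $G$ the equilibrium rewards of $G'$. Under either equilibrium notion, it follows that $\psi_j(K')\le\psi_j(K)$. Thus $\psi$ is monotone under inclusion.

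The rest is the argument of Kalai [1977]. Let $(\lambda,\lambda)$ be the egalitarian point of $K$. By symmetry and weak Pareto optimality, $\psi([0,\lambda]^2)=(\lambda,\lambda)$, so $\psi(K)\ge(\lambda,\lambda)$.

For small $\varepsilon>0$, the set $K_\varepsilon=\mathrm{conv}(K\cup[0,\lambda+\varepsilon]^2)$ is a bargaining set, and likewise $\psi(K_\varepsilon)\ge(\lambda+\varepsilon,\lambda+\varepsilon)$. By separation, some probability vector $\alpha$ satisfies $\alpha\cdot x\le\lambda$ on $K$. A point of $K_\varepsilon$ with $\alpha\cdot x\ge\lambda+\varepsilon$ must therefore lie in the square. Hence $\psi(K)\le\psi(K_\varepsilon)=(\lambda+\varepsilon,\lambda+\varepsilon)$. Let $\varepsilon\to0$. ∎

## Appendix C: Proof of Theorem 3.4

We evaluate randomized policies using a deterministic experiment, so that any departure from it is visible. Reusing one set of trajectories for many policies follows Kearns et al. [1999].

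For index $m$, put $N=m^4|A|^m$ and $W=N|A|^m$. For each sequence $\alpha\in A^m$, run $N$ trials. A trial plays $a^0$ for $W$ steps and then plays $\alpha$. Let $S^1,\dots,S^m$ be the states at which $\alpha$ is played, and let $\bar R$ be the average reward over those steps. For $k\le m$, set

$$\hat V^k=\frac1N\sum_{\text{trials}}\bar R\,\prod_{t=1}^m\pi_{\theta^k}(\alpha^t\mid S^t),$$

where $\pi_{\theta^k}$ gives the joint action probabilities of $\theta^k$.

Suppose first that each sequence starts from an independent draw of the stationary law of $a^0$. Summing over $\alpha$ shows that $\hat V^k$ is unbiased for the expected $m$-step average of $\theta^k$ from that law. Each coordinate has variance at most $|A|^m/N=m^{-4}$. From any initial law, the expected $m$-step average is within $B/m$ of $V(\theta^k)$, where $B=\kappa/(1-\gamma)$.

The $W$ actual trials can be coupled with these independent ones, except with probability $W\kappa\gamma^W$. Chebyshev's inequality now gives

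$$\max_{k\le m}\|\hat V^k-V(\theta^k)\|\le(B+1)/m\tag{7}$$

except with probability $2/m+W\kappa\gamma^W=o(1)$. Clip the estimates to $[0,1]^2$, which preserves (7).

Choose $\hat k\le m$ maximizing $w(\hat V^k)$, and use the caps $c=\hat V^{\hat k}$. On the event (7), uniform continuity implies that $w(V(\theta^{\hat k}))$ tends to $w(x)$, uniformly over outcomes. Compactness and Assumption 2 then give $V(\theta^{\hat k})=x+o(1)$ and $c=x+o(1)$.

Continue with steps 5 and 6 of Algorithm 1, using $\theta^{\hat k}$ in place of the plans and $\Pi_i=\{\theta_i^1,\dots,\theta_i^m\}$. If the other player departed from the experiment, start step 6 as soon as the experiment ends. Let $n$ be the larger of $m^2n_0$ and the length of the experiment.

Under honest play and (7), each cooperative round has conditional expected score within $(2B+1)/m$ of $c$. This is less than $2\zeta$ for large $m$. As in Section A.4, the trigger fires with probability at most $2/m$, and the block's expected average is $x+o(1)$.

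Under a deviation by $j$, the experiment can be coupled with the honest one up to the first departure. So the probability that no departure occurs and (7) fails is $o(1)$. Otherwise, either punishment starts at once or $c_j\le x_j+o(1)$. For each $\varepsilon>0$ and all large $m$, Assumption 3 lets us apply Lemma A.3 with $u=x_j+\varepsilon$. The deviation bound of Section A.4 then shows that $j$'s expected block average is at most $x_j+o(1)$.

Joining the blocks as in Section A.4 gives (1) and (2). ∎
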